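\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{\LARGE \bf A Short Proof of the Barrier and Optimal Strategies in the Hemisphere Perimeter-defense Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hemisphere perimeter-defense game, a defender confined to a dome faces a ground intruder that is no faster and tries to reach the rim. Lee, Shishika and Kumar described the barrier of this game and identified motion toward an optimal breaching point as a Nash equilibrium. We give a short, self-contained proof that uses only first derivatives. An envelope argument yields the Nash inequalities for every play that follows the stated strategies. The barrier comes from a single lemma on the motion of the defender, which shows that a sampled form of its strategy can be executed from every initial state and is exactly optimal for the separation at breach. An example shows that the continuous form cannot always be executed inside the defender-winning region, where the optimal breaching point need not be unique.
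\end{abstract}

\section{Introduction}

Guarding a target is one of the classical pursuit-evasion problems of Isaacs \cite{isaacs}. In a perimeter-defense game the defender must stay on the boundary of the target. Shishika and Kumar solved the planar game for a circle \cite{circle} and for convex perimeters \cite{convex}.

Lee, Shishika and Kumar \cite{lsk} placed the defender on a hemisphere and kept the intruder on the ground. They compare the two arrival times at each point of the rim and single out the point where the intruder's lead is greatest. Their main result is that the sign of this lead decides the winner, and that it is a Nash equilibrium for both players to head for that point. The argument takes twelve lemmas and passes through the curvature of the barrier, circles tangent to it, and its parallel curves. Later work applies the result to aerial vehicles \cite{practice} and to teams \cite{gnn}, and Wang et al.\ \cite{wang} treat a variant with straight flight in space. We know of no other proof for the original game.

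This paper replaces the study of the barrier curve by two observations. First, the greatest lead is a maximum of Lipschitz functions of time, so its derivative can be estimated at any maximizer. This is the envelope principle in the form given by Milgrom and Segal \cite{ms}. Lee and Bakolas \cite{lb} used the related theorem of Danskin for target guarding in Euclidean space. Second, if the intruder is held still and the defender advances toward the best point, that point remains best until the defender is ahead by a definite margin. The defender can therefore commit to an arc for a positive time at no cost. Sampled strategies are classical \cite{ks}, and Ivanov and Koshkin \cite{ik} recently proved that they are exactly optimal in Euclidean reach-avoid games with convex targets and positive capture radii. None of these results is assumed below. The payoff, the strategies, the angle formula and the intruder's half of the barrier argument are due to \cite{lsk}.

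For an intruder no faster than the defender, we contribute (i) a proof of the barrier for all initial states, with explicit winning strategies; (ii) a proof of the Nash inequalities for all plays that follow the strategies of \cite{lsk}; and (iii) a state at which the uniqueness asserted in \cite[Remark 3]{lsk} fails and the defender cannot follow its continuous strategy.

Section II fixes the rules and Section III describes the strategies. Section IV proves (i) and (ii), Section V gives the example in (iii), and Section VI summarizes.

\section{Problem Formulation}

Let $H$ be the closed upper unit hemisphere and $S$ its rim. Let $E$ be the ground plane with the open unit disc removed. We write $d$ for great-circle distance on $H$ and $\rho$ for the length of a shortest path in $E$.

A \emph{play} consists of Lipschitz paths $D(t)\in H$ for the defender and $A(t)\in E$ for the intruder, with speeds at most $1$ and $\nu$, where $0<\nu\le1$. The players observe positions but not velocities. Put $r=|A|$, let $\phi$ be the elevation of $D$, and let $\psi\in(-\pi,\pi]$ be the azimuth of $A$ measured from that of $D$.

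The game starts with $r>1$. It stops at the first time $t_f$ at which $r=1$ or $D=A/r$. The latter event, $\phi=\psi=0$, is called \emph{capture}. The intruder wins if it reaches $S$ without capture. Every other play, including an endless one, is won by the defender. The \emph{separation at breach} is
\[
J=\begin{cases} d(D(t_f),A(t_f)) & \text{if the intruder wins,}\\ 0&\text{otherwise.}\end{cases}
\]
Thus the intruder wins exactly when $J>0$.

\section{Candidate Strategies}

\subsection{Objective function}

For a breaching point $B\in S$, the two travel times are $\tau_D=d(D,B)$ and $\tau_A=\rho(A,B)/\nu$. The \emph{payoff} and its maximum are
\[
p(D,A,B)=\tau_D-\tau_A,\quad V(D,A)=\max_{B\in S}p(D,A,B).
\]
Along a play we write $V(t)$, and $V_0=V(0)$. Call $B$ \emph{visible} if $A\cdot B\ge1$. In that case the segment $AB$ meets the closed unit disc only at $B$, and $\rho(A,B)=|A-B|$.

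\begin{definition}
An \emph{optimal breaching point} is a visible point $B$ with $p(D,A,B)=V(D,A)$.
\end{definition}

\begin{lemma}[Basic properties]\label{lem:basic}
(a) An optimal breaching point exists.

(b) $|V(D,A)-V(D',A')|\le d(D,D')+\rho(A,A')/\nu$.

(c) $V=d(D,A)$ when $r=1$, and $V$ decreases strictly to $-\infty$ as $A$ moves radially outward. In particular, $V\le0$ at capture.
\end{lemma}

\begin{proof}
(a) If $B$ is not visible, a shortest path from $A$ to $B$ follows a tangent segment to a visible point $T$ and then follows the rim. Hence $\rho(A,B)=\rho(A,T)+d(T,B)$. Since $d(D,B)\le d(D,T)+d(T,B)$ and $\nu\le1$, the payoff of $T$ is at least that of $B$.

(b) Each $p(\cdot,\cdot,B)$ obeys this bound by the triangle inequality, and hence so does the maximum.

(c) When $r=1$, the only visible point is $A$. Next let $A'=\lambda A$ with $\lambda>1$, and let $B$ be optimal for $(D,A')$. Nearest-point projection onto the disc of radius $|A|$ turns the segment $A'B$ into a strictly shorter path in $E$ from $A$ to $B$. So $V(D,A)>V(D,A')$. Finally, $V\le\pi-(r-1)/\nu$.
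\end{proof}

\subsection{Candidate strategy}

The defender \emph{follows} $\Omega^*$ in a play if, at almost every time, its velocity is the unit tangent of the shortest arc to some current optimal breaching point $B$. If $B=-D$, it takes the vertical arc, as in \cite{lsk}. The case $B=D$ does not arise before capture, since $A/r$ would then have a larger payoff than $B$.

The intruder \emph{follows} $\Gamma^*$ if, at almost every time, its velocity is $\nu(B-A)/|B-A|$ for some current optimal breaching point $B$. Either player may break ties in any way.

\subsection{Optimal breaching point}

Fix a state with $r>1$. Let $\theta=\psi+\delta$ be the azimuth of a visible point $B$, measured from that of $D$, so that $|\delta|\le\arccos(1/r)<\pi/2$. With $x=|A-B|$,
\[
\cos\tau_D=\cos\phi\cos\theta,\qquad x^2=r^2+1-2r\cos\delta .
\]
For $B\ne\pm D$, differentiation in $\theta$ gives $p'=\tau_D'-x'/\nu$, where
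\begin{equation}\label{eq:der}
\tau_D'=\frac{\cos\phi\sin\theta}{\sin\tau_D},\qquad x'=\frac{r\sin\delta}{x}=\cos\beta .
\end{equation}
Here $\beta$ is the \emph{approach angle} between $AB$ and the rim.

Let $e$ be the unit tangent at $B$ of the shortest arc to $D$, so that $D=B\cos\tau_D+e\sin\tau_D$. Differentiating $\cos\tau_D=D\cdot B$ with $D$ fixed gives
\begin{equation}\label{eq:e}
\tau_D'=-e\cdot \frac{dB}{d\theta}.
\end{equation}
So $|\tau_D'|\le1$, and $\tau_D'$ does not change when $D$ slides along the arc toward $B$.

Call a state \emph{generic} if $r>1$, $0<\phi<\pi/2$ and $0<|\psi|<\pi$. By reflection we may then take $\psi>0$.

\begin{theorem}\label{thm:angle}
Let $r>1$. Every optimal breaching point $B\neq\pm D$ satisfies $p'=0$, that is,
\begin{equation}\label{eq:beta}
\cos\beta=\nu\,\frac{\cos\phi\sin\theta}{\sqrt{1-\cos^2\phi\cos^2\theta}} .
\end{equation}
At a generic state with $\psi>0$, exactly one visible point with $\theta\ge\psi$ satisfies \eqref{eq:beta}. It is the unique optimal breaching point, and $\psi<\theta<\pi$.
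\end{theorem}

\begin{proof}
At the lower and upper ends of the visible arc, $x'=-1$ and $x'=1$, so $p'\ge0$ and $p'\le0$, respectively. A maximizer therefore has $p'=0$ even if it is an endpoint.

Now let the state be generic with $\psi>0$. For $\delta>0$, the points $\psi\pm\delta$ have the same $x$, and $\psi+\delta$ has the larger $\tau_D$. So every optimal point has $\theta\ge\psi$. By \eqref{eq:der}, $p'>0$ at $\theta=\psi$ and $p'<0$ at visible $\theta\ge\pi$. It remains to show that $p'$ has at most one visible zero in $(\psi,\pi)$. There \eqref{eq:der} gives
\[
\frac1{x'^2}=1+\frac{(\cos\delta-1/r)^2}{\sin^2\delta},\qquad
\frac1{\tau_D'^2}=1+\frac{\tan^2\phi}{\sin^2\theta},
\]
so $x'=\nu\tau_D'$ implies
\[
\nu^2\Big(\cos\delta-\frac1r\Big)^2=(1-\nu^2)\sin^2\delta+\tan^2\phi\,\frac{\sin^2\delta}{\sin^2\theta}.
\]
The left side decreases strictly in $\theta$. The right side increases, because $\sin\delta$ and $\sin\delta/\sin\theta=\cos\psi-\sin\psi\cot\theta$ are positive and increasing.
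\end{proof}

In \cite{lsk} the optimal breaching point is defined through \eqref{eq:beta}. Theorem~\ref{thm:angle} shows that the two definitions agree at generic states.

\section{Optimality Proof}

We treat the barrier first and the Nash inequalities second. The two arguments are independent.

\subsection{Winning region}

For $r\ge1$, define the margin
\[
m(r)=(r-1)-\arctan(r-1).
\]
It is strictly increasing, and $m(1)=0$.

\begin{lemma}[Persistence of the breaching point]\label{lem:step}
At every state with $r>1$, there is a unit-speed shortest arc $c$ in $H$ from $D$ to an optimal breaching point such that
\begin{equation}\label{eq:step}
V(c(u),A)=V(D,A)-u
\end{equation}
whenever $0\le u\le V(D,A)+m(r)$.
\end{lemma}

\begin{proof}
Such $u$ are less than $\tau_D$, since $m(r)<r-1\le\tau_A$.

First let the state be generic with $\psi>0$, and let $c$ be the arc to the optimal point $B$. The points of $c$ are nonnegative combinations of $D$ and $B$. So their elevation stays in $(0,\pi/2)$ before $B$, and their azimuth increases strictly from $0$ to $\theta\in(\psi,\pi)$. Let $c(u_0)$ be the point with the same azimuth as $A$.

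By \eqref{eq:e}, $B$ satisfies $p'=0$ for each state $(c(u),A)$ with $u\le u_0$. For $u<u_0$ this state is generic with positive relative azimuth, so $B$ is still optimal by Theorem~\ref{thm:angle}. This proves \eqref{eq:step} for $u<u_0$, and by continuity for $u=u_0$.

In the coordinates of the state $(c(u_0),A)$ we have $\theta=\delta>0$. Then $p'=0$ reads $\sin\tau_D=\nu x\cos\phi/r$, while $\cos\tau_D=\cos\phi\cos\delta>0$. Since $r\cos\delta\ge1$,
\[
\tan\tau_D=\frac{\nu x}{r\cos\delta}\le x .
\]
Using $x\ge r-1$, we obtain
\[
V(D,A)-u_0=\tau_D-\frac x\nu\le\arctan x-x\le-m(r).
\]
Thus $u_0\ge V(D,A)+m(r)$, as required.

For any other state, keep $A$ fixed and choose $D_n\to D$ with $(D_n,A)$ generic. Along a subsequence, the endpoints and initial tangents of the corresponding arcs converge. Since $p$ and $V$ are continuous, the limit is a shortest arc to an optimal breaching point and satisfies \eqref{eq:step} on the stated range.
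\end{proof}

The lemma suggests a \emph{sampled form} of $\Omega^*$. At time $t_k$, starting from $t_0=0$, the defender observes the state and sets
\[
h_k=m(r(t_k))/3,\qquad t_{k+1}=t_k+h_k .
\]
It then runs along the arc of Lemma~\ref{lem:step} until $t_{k+1}$, waiting at the end if it arrives early. If the times $t_k$ have a finite limit, then $h_k\to0$, so $r=1$ at that limit. The rule therefore defines the defender's motion for the whole game, against every intruder path.

\begin{theorem}[Winning region]\label{thm:barrier}
Consider any initial state with $r>1$.

(a) By running straight to an initial optimal breaching point at full speed, the intruder ensures $J\ge\max(V_0,0)$.

(b) By using the sampled form of $\Omega^*$, the defender ensures $J\le\max(V_0,0)$.

Hence the intruder can force a win if $V_0>0$, and the defender can if $V_0\le0$. For fixed $D$, the barrier $\{A\in E: V(D,A)=0\}$ is a simple closed curve, and the intruder wins from exactly those starting points that lie strictly inside it.
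\end{theorem}

\begin{proof}
(a) We may assume $V_0>0$. During the run to $B$, $\tau_A$ falls at rate $1$ and $\tau_D$ falls at rate at most $1$. So $V(t)\ge p(D(t),A(t),B)\ge V_0$. By Lemma~\ref{lem:basic}(c) there is no capture, and $J=V(t_f)\ge V_0$.

(b) Let $0\le u\le h_k$. If $V(t_k)\ge-2h_k$, then $u\le V(t_k)+m(r(t_k))$, so Lemmas~\ref{lem:basic}(b) and~\ref{lem:step} give
\[
V(t_k+u)\le V(c(u),A(t_k))+u=V(t_k).
\]
If $V(t_k)<-2h_k$, Lemma~\ref{lem:basic}(b) alone gives
\[
V(t_k+u)\le V(t_k)+2u<0 .
\]
By induction and continuity, $V(t)\le\max(V_0,0)$ throughout the game. Finally, $J$ is either $0$ or $V(t_f)$.

By Lemma~\ref{lem:basic}(c), $V(D,\cdot)$ has exactly one zero on each radial ray in $E$, and is positive before it and negative after it. The radius of this zero is a bounded function of the azimuth with closed graph. It is therefore continuous, and the zeros form a simple closed curve.
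\end{proof}

Parts (a) and (b) also say that these two strategies form a saddle point for $J$, with value $\max(V_0,0)$.

\subsection{Proof of optimality}

The next theorem is the equilibrium statement of \cite[Lemmas 11 and 12]{lsk}. It holds for either sign of $V$ and includes $\phi=0$. Its proof does not use Theorem~\ref{thm:angle} or Lemma~\ref{lem:step}.

\begin{theorem}[Nash equilibrium]\label{thm:nash}
In every play in which the defender follows $\Omega^*$, $V(t)$ is nonincreasing. In every play in which the intruder follows $\Gamma^*$, it is nondecreasing. Consequently, if $V_t(\Omega,\Gamma)$ denotes $V(\min(t,t_f))$ in a play that follows strategies $\Omega$ and $\Gamma$, then all such plays from a common initial state satisfy
\begin{equation}\label{eq:nash}
V_t(\Omega^*,\Gamma)\le V_t(\Omega^*,\Gamma^*)=V_0\le V_t(\Omega,\Gamma^*).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(b), $V(t)$ is Lipschitz, so it suffices to find the sign of $\dot V$ almost everywhere. Fix $t\in(0,t_f)$ at which $\dot V$ exists and the player in question is heading for an optimal point $B$. Keep this $B$ fixed and put
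\[
g(s)=p(D(s),A(s),B)=\tau_D(s)-\tau_A(s).
\]
Then $V(s)\ge g(s)$ for all $s$, with equality at $s=t$. Both $\tau_D(s)$ and $\tau_A(s)$ are $1$-Lipschitz.

If the player is the intruder, then $\dot\tau_A(t)=-1$. Looking forward by $h>0$,
\[
V(t+h)\ge g(t+h)\ge V(t)-o(h),
\]
so $\dot V(t)\ge0$.

If the player is the defender, then $B\ne-D(t)$. Indeed, its height has a minimum whenever it is on the rim, so a velocity that exists there cannot be vertical. Hence $d(\cdot,B)$ is smooth near $D(t)$, and $\dot\tau_D(t)=-1$. Looking backward by $h>0$,
\[
V(t-h)\ge g(t-h)\ge V(t)-o(h),
\]
so $\dot V(t)\le0$.
\end{proof}

\begin{remark}
Like the lemmas it replaces, Theorem~\ref{thm:nash} concerns plays that follow the strategies. On the open set of generic states the optimal breaching point is unique, and hence continuous. Peano's existence theorem then supplies such a play against any path of the opponent, for as long as the state remains generic. Theorem~\ref{thm:barrier} needs no existence assumption.
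\end{remark}

\section{Example}

We show that the defender cannot always follow $\Omega^*$ in continuous time. Take $\nu=1$, $r=4$, $\psi=0$ and $\tan\phi=1/4$. On the visible arc $\cos\theta\ge1/4$, \eqref{eq:der} gives
\[
p'=\frac{4\sin\theta}{\sqrt{17-16\cos^2\theta}}-\frac{4\sin\theta}{\sqrt{17-8\cos\theta}},
\]
which has the sign of $(2\cos\theta-1)\sin\theta$. So there are two optimal breaching points $B_\pm$, at $\theta=\pm\pi/3$. The third solution $\theta=0$ of \eqref{eq:beta} is a local minimum. At $B_\pm$ we have $x=\sqrt{13}>\pi$, so $V_0<0$, and $\sin\tau_D=\sqrt{13/17}$.

Let the intruder run radially inward at full speed. Both distances $|A-B_\pm|$ initially fall at rate
\[
\frac{r-\cos\theta}{x}=\frac7{2\sqrt{13}}.
\]
Since $B_++B_-=(1,0,0)$ has a component of length $\sin\phi$ tangent to the sphere at $D$, the mean of the two distances $d(D,B_\pm)$ has a gradient of length
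\[
\frac{\sin\phi}{2\sin\tau_D}=\frac1{2\sqrt{13}}.
\]
Now $V$ is at least the mean of the two payoffs. So every motion of the defender gives
\[
V(t)\ge V_0+\frac{3t}{\sqrt{13}}-o(t).
\]
By Theorem~\ref{thm:nash}, no play against this intruder follows $\Omega^*$. The left inequality in \eqref{eq:nash} therefore cannot be strengthened to say that the defender can keep $V\le V_0$ from every state. The defender still wins here, by Theorem~\ref{thm:barrier}(b). A similar difficulty with competing aim points in planar games is discussed by Dorothy et al.\ \cite{dorothy}.

\section{Conclusion}

For an intruder no faster than the defender, the solution of the hemisphere game reduces to two short arguments. Fixing the current optimal breaching point gives the Nash inequalities along every play that follows the strategies. Fixing the intruder shows that the defender can commit to one arc at a time. This gives the barrier and a saddle point for the separation at breach from every initial state. Neither argument needs the smoothness or curvature of the barrier.

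\end{document}
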